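# A NONERGODIC $O(1/K^2)$ MULTIPLIER METHOD WITH LOW-RANK ITERATES FOR SEPARABLE CONVEX PROBLEMS WITH A COMPLEMENTARITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated versions of the alternating direction method of multipliers (ADMM) with nonergodic rate $O(1/K)$ were introduced because averaging destroys sparsity and low rank. We ask which rate is possible when the iterate must actually have rank at most $s$. One block of the problem is an arbitrary closed convex function with solvable ADMM subproblems. The other is a linear function on a semidefinite cone, which covers the $\ell_1$ and nuclear norms. We assume that the dual slack matrix of some KKT point has nullity at most $s$. We construct a multiplier method whose matrix iterates all have rank at most $s$. From any starting multiplier, it returns an unaveraged iterate with objective error and KKT residuals $O(1/K^2)$. It uses $O(K)$ exact computations of $s+1$ extreme eigenpairs and, for fixed $s$, $O(K\log K)$ ADMM subproblems. The constants involve a spectral gap of the slack, but no dimension, strong convexity or error bound. Within a class of span methods, the bound on the constraint violation and the length of the initial phase are optimal up to absolute factors.

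**Keywords.** ADMM; Low-rank iterates; Lower complexity bound; Nonergodic convergence rate; Separable convex optimization.

## 1. Introduction

Many models of sparse and low-rank learning take the form

$$\min\{f(x)+g(y)\mid Ax+By=b\},\tag{1.1}$$

where $f$ is proper, convex and lower semicontinuous, and $g$ is $\sigma\|\cdot\|_1$, $\sigma\|\cdot\|_*$, or a linear function on the semidefinite cone. We treat these cases together. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern, and consider

$$\min\{F(x,Y):=f(x)+\langle C,Y\rangle\mid Ax+\mathcal BY=b,\ Y\in\mathbb S,\ Y\succeq0\},\tag{1.2}$$

where $C\in\mathbb S$ and $\mathcal B:\mathbb S\to\mathbb R^m$ is linear. The block $x$ may be absent.

For the $\ell_1$ norm, write $y=y^+-y^-$ and take $Y=\operatorname{diag}(y^+,y^-)$, $C=\sigma I$. For the nuclear norm, let $y$ be the off-diagonal block of $Y$ and take $C=\sigma I/2$. In both cases $g(y)$ is the least value of $\langle C,Y\rangle$ over the matrices $Y\succeq0$ representing $y$. The support size, respectively the rank, of $y$ is at most $\operatorname{rank}Y$.

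The augmented Lagrangian of (1.2) is

$$\mathcal L_\rho(x,Y,\lambda):=F(x,Y)+\langle\lambda,Ax+\mathcal BY-b\rangle+\frac\rho2\|Ax+\mathcal BY-b\|^2 .$$

We write $\mathcal L:=\mathcal L_0$ and call $S(\lambda):=C+\mathcal B^*\lambda$ the dual slack.

The ADMM [1] has ergodic rate $O(1/K)$ [2], but its nonergodic rate is only $o(1/\sqrt K)$ [3]. An average of low-rank matrices need not have low rank. For this reason Li and Lin [4] combined extrapolation with a growing penalty and obtained the nonergodic rate $O(1/K)$. With the same motivation, Liu, Chen, Zheng, Zhang and Wan [5] added a possibly indefinite proximal matrix $D_0$. With $\theta_k=1/(1+k(1-\gamma))$, their scheme for (1.1) is

$$\begin{cases}v_k=y_k+\frac{\theta_k(1-\theta_{k-1})}{\theta_{k-1}}(y_k-y_{k-1}),\\ x_{k+1}=\arg\min_x\{f(x)+\langle\lambda_k,Ax\rangle+\frac{\beta}{2\theta_k}\|Ax+Bv_k-b\|^2\},\\ y_{k+1}=\arg\min_y\{g(y)+\langle\lambda_k,By\rangle+\frac{\beta}{2\theta_k}\|Ax_{k+1}+By-b\|^2+\frac12\|y-y_k\|_{D_0}^2\},\\ \lambda_{k+1}=\lambda_k+\beta\gamma(Ax_{k+1}+By_{k+1}-b).\end{cases}\tag{1.3}$$

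They state the rate $O(1/K)$ for the objective and the constraint violation, and $O(1/\sqrt K)$ for the iterates when both blocks are strongly convex. Neither paper bounds the rank of $y_K$. Also, the lower bound $\Omega(1/K)$ of [4] ranges over all convex problems, not over those with low-rank structure. This leaves open the question that motivated both papers: what is the best nonergodic rate for an iterate of prescribed low rank?

Work on semidefinite programming gives partial answers, often under strict complementarity, which holds generically [6].

- The low-rank methods of [7, 8, 9] converge globally, with bounds of order $\varepsilon^{-2}$ iterations up to logarithms.
- Garber and Kaplan [10] obtain $O(1/K)$ for the best and $O(1/\sqrt K)$ for the last low-rank extragradient iterate, from a start near a saddle point.
- Wang and Kılınç-Karzan [11] obtain accelerated rates when a rank-$k$ solution is known in advance on a $k$-dimensional subspace, once another method has supplied an accurate multiplier. Garber [12] accelerates smooth minimization over the spectrahedron under a complementarity condition, without a coupling constraint.
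- Linear rates under strict complementarity are known for linear semidefinite programs [13, 14, 15]; see also the low-rank framework [16]. On a fixed instance such rates eventually beat every power of $1/K$. However, they depend on further constants of the instance, such as error-bound moduli, and they do not cover a general $f$.

We now fix our setting. Let $1\le s<n$, and let

$$\kappa(\lambda):=\text{the mean of the }s+1\text{ smallest eigenvalues of }S(\lambda).$$

Eigenvectors are always chosen within single blocks, so that spectral projectors belong to $\mathbb S$. Let $\mathcal P$ be the set of orthogonal projectors of rank $s+1$ in $\mathbb S$. Let $\ell,\omega>0$ satisfy

$$\|\mathcal B^*\lambda\|_2\le\ell\|\lambda\|\quad(\lambda\in\mathbb R^m),\qquad\|\mathcal BP\|\le(s+1)\,\omega\quad(P\in\mathcal P).$$

For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|$ is the Frobenius norm. One may take $\ell=\|\mathcal B\|$ and $\omega=\|\mathcal B\|/\sqrt s$.

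**Assumption 1.1.** For all $\rho>0$, $Y$ and $\lambda$, the function $\mathcal L_\rho(\cdot,Y,\lambda)$ has a minimizer. Problem (1.2) has a KKT point, that is, a feasible pair $(x^*,Y^*)$ and a multiplier $\lambda^*$ with

$$-A^\top\lambda^*\in\partial f(x^*),\qquad S^*:=S(\lambda^*)\succeq0,\qquad\langle S^*,Y^*\rangle=0.$$

Moreover, $\kappa(\lambda^*)\ge\delta$ and $2\operatorname{tr}Y^*\le T$ for given numbers $\delta,T>0$.

The inequality $\kappa(\lambda^*)>0$ says exactly that $\dim\ker S^*\le s$. For $s=\operatorname{rank}Y^*$ it is strict complementarity. For the two norms above, it says that at most $s$ absolute entries, respectively singular values, of $B^*\lambda^*$ equal $\sigma$. Solutions need not be unique. Remark 3.1 removes the need to know $\delta$ and $T$.

For $v\in\mathbb R^m$, let $P_v$ project onto $s$ orthonormal eigenvectors belonging to the $s$ smallest eigenvalues of $S(v)$, and put

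$$\mathcal Y(v):=\{Y\in\mathbb S:\ Y\succeq0,\ Y=P_vYP_v,\ \operatorname{tr}Y\le T\}.$$

Fix a tolerance $\zeta\ge0$. By $\operatorname{Step}(v,\lambda,\rho)$ we mean any triple $(x,Y,\lambda^+)$ such that

$$\begin{cases}Y\in\mathcal Y(v),\qquad x\in\arg\min\mathcal L_\rho(\cdot,Y,\lambda),\\ \lambda^+=\lambda+\rho(Ax+\mathcal BY-b),\\ 2\rho\,\langle S(\lambda^+),Y-Y'\rangle\le\zeta\quad\text{for all }Y'\in\mathcal Y(v).\end{cases}\tag{1.4}$$

For $\zeta=0$, this minimizes $\mathcal L_\rho$ jointly over $x$ and an $s\times s$ matrix. It is therefore not a single alternating sweep. Proposition 3.1 reduces it to logarithmically many ordinary $x$-subproblems.

**Algorithm 1.1.** Choose $\lambda_0\in\mathbb R^m$ and an integer $K\ge1$. Put $\beta:=\delta/(8T\ell^2)$, $t_0:=3$ and $t_{i+1}:=1+\sqrt{t_i^2-t_i+1}$.

*Phase I.* Set $\lambda=w=\lambda_0$ and $j=0$. Repeat the following $K$ times.

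(a) If $\kappa(\lambda)<3\delta/4$, let $P\in\mathcal P$ belong to the $s+1$ smallest eigenvalues of $S(\lambda)$, and set

$$q=\frac{\mathcal BP}{s+1},\qquad\lambda\leftarrow\lambda+\frac{\delta-\kappa(\lambda)}{\|q\|^2}\,q .$$

(b) Otherwise, set

$$\begin{cases}\theta=2/(j+2),\qquad v=(1-\theta)w+\theta\lambda,\\ (x,Y,\lambda^+)=\operatorname{Step}(v,\lambda,\beta/\theta),\\ w\leftarrow(1-\theta)w+\theta\lambda^+,\qquad\lambda\leftarrow\lambda^+,\qquad j\leftarrow j+1.\end{cases}$$

If the new $w$ has $\kappa(w)<\delta/2$, restart by setting $j\leftarrow0$.

*Phase II.* A run of length $N$ starts from $w_{-1}=w_0=w$ and computes, for $k=0,\dots,N$,

$$\begin{cases}v_k=w_k+\alpha_k(w_k-w_{k-1}),\\ (x_{k+1},Y_{k+1},w_{k+1})=\operatorname{Step}(v_k,v_k,\beta).\end{cases}$$

Here $\alpha_0=\alpha_N=0$ and $\alpha_k=(t_{N-k-1}-1)/t_{N-k}$ for $0<k<N$. The run is abandoned as soon as $\kappa(v_k)<\delta/4$. Try $N=K,\lfloor K/2\rfloor,\lfloor K/4\rfloor,\dots,0$, and return $(\hat x,\hat Y,\hat\lambda):=(x_{N+1},Y_{N+1},w_{N+1})$ from the first completed run.

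Our main result is Theorem 3.1. For exact steps, let $\Gamma\ge\|\lambda_0-\lambda^*\|$ and $\chi=\omega\Gamma/\delta$. Under Assumption 1.1 and for $K\ge128\chi^2$, it gives

$$\operatorname{rank}\hat Y\le s,\qquad\|A\hat x+\mathcal B\hat Y-b\|=O\!\left(\frac{T\ell^2\,\Gamma(1+\chi)}{\delta K^2}\right),$$

with an absolute constant. The objective error and the other KKT residuals are also $O(1/K^2)$. Theorem 4.1 shows that, for span methods, this bound and the initial phase of order $\chi^2$ cannot be improved.

Several ingredients are borrowed. The sets $\mathcal Y(v)$ come from spectral bundle methods [17], and Lemma 2.2 is a variant of the eigenvalue approximation lemma in [13]. Part (b) is Nesterov's acceleration in the form of [18], and part (a) is the relaxation step of [19]. The extrapolation in Phase II and its Lyapunov argument adapt FISTA-G [20], which builds on [21]. Reducing the function value first and the gradient second was proposed in [22].

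The new point is to make these tools work on a dual function whose model is accurate only where $\kappa$ is bounded away from zero, without assuming that the iterates approach $\lambda^*$. We show that all corrections and restarts together cost $O(\chi^2)$ iterations, independently of $K$. We then show that Phase II can run for order $K/(1+\chi)$ steps inside that region, and that the resulting factor $1+\chi$ is unavoidable.

## 2. Preliminaries

Assumption 1.1 is in force in Sections 2 and 3. Put $F^*:=F(x^*,Y^*)$. For $M\in\mathbb S$, let $\nu(M)$ be the least $t\ge0$ with $M+tI\succeq0$. Define

$$\psi(\lambda):=\inf_x\{f(x)+\langle\lambda,Ax-b\rangle\},$$

$$d(\lambda):=\psi(\lambda)-T\nu(S(\lambda)),\qquad d_v(\lambda):=\psi(\lambda)-T\nu(P_vS(\lambda)P_v).$$

Then $d(\lambda)$ is the infimum of $\mathcal L(x,Y,\lambda)$ over all $x$ and all $Y\succeq0$ with $\operatorname{tr}Y\le T$. Likewise, $d_v(\lambda)$ is its infimum over all $x$ and $Y\in\mathcal Y(v)$. Both functions are concave, with values in $[-\infty,\infty)$.

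**Lemma 2.1.** *The function $\kappa$ is concave and $\omega$-Lipschitz. Moreover, $d(\lambda^*)=F^*$ and*

$$F^*-d(\lambda)\ge\frac T2\,\nu(S(\lambda))\ge0\qquad(\lambda\in\mathbb R^m).\tag{2.1}$$

*Proof.* By Ky Fan's formula, $\kappa(\lambda)=\min_{P\in\mathcal P}\langle S(\lambda),P\rangle/(s+1)$. This is a minimum of $\omega$-Lipschitz affine functions. Taking $x=x^*$ in the definition of $\psi$ gives

$$\psi(\lambda)\le F^*-\langle S(\lambda),Y^*\rangle\le F^*+\nu(S(\lambda))\operatorname{tr}Y^*,\tag{2.2}$$

with equalities at $\lambda^*$. Since $\operatorname{tr}Y^*\le T/2$, (2.1) follows. □

**Lemma 2.2.** *If $\kappa(v)>0$, then for every $\lambda$,*

$$d(\lambda)\le d_v(\lambda)\le d(\lambda)+\frac{T\ell^2}{\kappa(v)}\|\lambda-v\|^2 .$$

*Proof.* The first inequality follows from the descriptions as infima. Let $H=\mathcal B^*(\lambda-v)$, and split a unit vector as $y=y_1+y_2$ with $y_1=P_vy$. The matrix $S(v)$ commutes with $P_v$, and its eigenvalues on $\ker P_v$ are at least $\kappa(v)$. Hence

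$$\begin{aligned}y^\top S(\lambda)y&=y_1^\top S(\lambda)y_1+y_2^\top S(v)y_2+y_2^\top H(y+y_1)\\&\ge-\nu(P_vS(\lambda)P_v)+\kappa(v)\|y_2\|^2-2\|H\|_2\|y_2\|\\&\ge-\nu(P_vS(\lambda)P_v)-\|H\|_2^2/\kappa(v).\end{aligned}$$

Now use $\|H\|_2\le\ell\|\lambda-v\|$. □

**Lemma 2.3.** *Let $(x,Y,\lambda^+)=\operatorname{Step}(v,\lambda,\rho)$. Then $-A^\top\lambda^+\in\partial f(x)$,*

$$\mathcal L(x,Y,\lambda^+)\le d_v(\lambda^+)+\frac{\zeta}{2\rho},\tag{2.3}$$

*and, for every $\mu\in\mathbb R^m$,*

$$2\rho\,(d(\mu)-d_v(\lambda^+))\le\|\lambda-\mu\|^2-\|\lambda^+-\mu\|^2-\|\lambda^+-\lambda\|^2+\zeta.\tag{2.4}$$

*Proof.* The inclusion is the optimality condition for $x$. It gives $\mathcal L(x,Y,\lambda^+)=\psi(\lambda^+)+\langle S(\lambda^+),Y\rangle$, so the last line of (1.4) yields (2.3). Furthermore,

$$d(\mu)\le\mathcal L(x,Y,\mu)=\mathcal L(x,Y,\lambda^+)+\rho^{-1}\langle\mu-\lambda^+,\lambda^+-\lambda\rangle .$$

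Insert (2.3) and expand the inner product to obtain (2.4). □

**Lemma 2.4.** ([23, Theorem 2.4]) *Let a convex body in $\mathbb R^p$ lie in a given ball of radius $R$ and contain a ball of radius $r$. Let $\varphi$ be convex and continuous on it, with $|\varphi|\le M$, and let $0<\epsilon\le M$. The ellipsoid method finds a point of the body whose value is within $\epsilon$ of the minimum after $O(p^2\log(2MR/(r\epsilon)))$ calls to separation and first-order oracles.*

## 3. Convergence Rate Analysis

Throughout this section, $\Gamma>0$ and $\chi$ satisfy

$$\Gamma^2\ge\|\lambda_0-\lambda^*\|^2+(K+4)^5\zeta,\qquad\chi:=\frac{\omega\Gamma}{\delta},\qquad K\ge128\chi^2.\tag{3.1}$$

The first lemma bounds the total cost of the safeguards in Phase I.

**Lemma 3.1.** *Phase I is well defined, and $\|\lambda-\lambda^*\|\le\Gamma$ throughout it. At its end, $j\ge K-64\chi^2\ge K/2$ and*

$$\kappa(w)\ge\frac\delta2,\qquad\|w-\lambda^*\|\le\Gamma,\qquad2\beta\,(F^*-d(w))\le\frac{16\Gamma^2}{K^2}.\tag{3.2}$$

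*Proof.* Define

$$\mathcal E:=\frac{\beta(j+1)^2}{2}\,(F^*-d(w))+\|\lambda-\lambda^*\|^2,$$

where the first term is omitted if $j=0$. By (2.1), both terms are nonnegative, so a restart does not increase $\mathcal E$.

In part (a), Ky Fan's formula gives

$$\langle q,\lambda^*-\lambda\rangle=\frac{\langle S^*,P\rangle}{s+1}-\kappa(\lambda)\ge\delta-\kappa(\lambda)>\frac\delta4 .$$

Thus $q\ne0$, and the update projects $\lambda$ onto a half-space containing $\lambda^*$. The displacement exceeds $\delta/(4\omega)$, since $\|q\|\le\omega$. Hence $\mathcal E$ decreases by at least $\delta^2/(16\omega^2)$.

In part (b), we have $\kappa(\lambda)\ge3\delta/4$. Either $j=0$ and $v=\lambda$, or $j\ge1$ and $\kappa(w)\ge\delta/2$. In both cases $\kappa(v)\ge\delta/2$, by concavity. Let $w^+$ be the new $w$, so that $w^+-v=\theta(\lambda^+-\lambda)$. Lemma 2.2 and the concavity of $d_v$ give

$$F^*-d(w^+)\le(1-\theta)(F^*-d(w))+\theta\,(F^*-d_v(\lambda^+))+\frac{\theta^2}{4\beta}\|\lambda^+-\lambda\|^2,$$

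where the first term on the right is absent if $j=0$. Multiply by $2\beta/\theta^2$, apply (2.4) with $\mu=\lambda^*$ and $\rho=\beta/\theta$, and use $(1-\theta)/\theta^2=j(j+2)/4\le(j+1)^2/4$. The new value $\mathcal E^+$ satisfies

$$\mathcal E^++\tfrac12\|\lambda^+-\lambda\|^2\le\mathcal E+\zeta .$$

Let $n_a$ be the number of executions of (a) so far. Summing, we have at every stage

$$\mathcal E+\frac{\delta^2}{16\omega^2}\,n_a+\frac12\sum_{\text{executions of (b)}}\|\lambda^+-\lambda\|^2\le\|\lambda_0-\lambda^*\|^2+K\zeta\le\Gamma^2.\tag{3.3}$$

The restarts divide the executions of (b) into cycles. Consider a cycle of $j$ executions, with old multipliers $\lambda_{(i)}$ and new multipliers $\lambda_{(i)}^+$. Part (a) does not change $w$, so at the end of the cycle

$$w=\sum_{i=1}^j\pi_i\lambda_{(i)}^+,\qquad\pi_i=\frac{2i}{j(j+1)},\qquad\sum_{i=1}^j\pi_i^2\le\frac2{j+1}.$$

If the cycle ends in a restart, Lemma 2.1 and the Cauchy–Schwarz inequality give

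$$\frac\delta2>\kappa(w)\ge\frac{3\delta}4-\omega\Big(\frac2{j+1}\Big)^{1/2}\Big(\sum_{i=1}^j\|\lambda_{(i)}^+-\lambda_{(i)}\|^2\Big)^{1/2}.$$

Such a cycle therefore contributes more than $j\delta^2/(64\omega^2)$ to the left side of (3.3).

Consequently, the executions of (a) and the executions of (b) in restarted cycles number at most $64\chi^2$ in total. The final counter satisfies $j\ge K-64\chi^2\ge K/2$. In particular $j\ge1$, so $\kappa(w)\ge\delta/2$. By (3.3), every value of $\lambda$ lies within $\Gamma$ of $\lambda^*$, and so does the convex combination $w$. Finally, (3.3) gives $2\beta(F^*-d(w))\le4\Gamma^2/(j+1)^2\le16\Gamma^2/K^2$. □

The next lemma turns this dual estimate into a small residual at one primal point.

**Lemma 3.2.** *Every point $v_k$ formed in Phase II satisfies $\|v_k-\lambda^*\|\le6\Gamma$. Some run is completed. The first completed run satisfies $K\le(1+40\chi)(N+4)$ and*

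$$2\beta\,(F^*-d(w_{N+1}))\le\frac{17\Gamma^2}{K^2},\qquad\|w_{N+1}-w_N\|\le\frac{32\,\Gamma}{K(N+4)}.\tag{3.4}$$

*Proof.* Every executed step has $\kappa(v_k)\ge\delta/4$. Lemma 2.2 then gives

$$2\beta\,(d_{v_k}(w_{k+1})-d(w_{k+1}))\le\|w_{k+1}-v_k\|^2.\tag{3.5}$$

Adding (2.4), we obtain

$$2\beta\,(d(\mu)-d(w_{k+1}))\le\|v_k-\mu\|^2-\|w_{k+1}-\mu\|^2+\zeta.\tag{3.6}$$

*Step 1: the length of the completed run.* Put $D_k:=2\beta(F^*-d(w_k))\ge0$ and $p_k:=w_k-w_{k-1}$. Taking $\mu=w_k$ in (3.6) gives

$$D_{k+1}-D_k\le\alpha_k^2\|p_k\|^2-\|p_{k+1}\|^2+\zeta.\tag{3.7}$$

The definition of $t_i$ implies

$$t_{i+1}(t_{i+1}-2)=t_i(t_i-1),\qquad t_{i+1}\ge t_i+\tfrac12,\qquad t_i-1\ge\frac{i+4}2.\tag{3.8}$$

In particular $0\le\alpha_k\le1$. Since $p_0=0$, (3.1), (3.2) and (3.7) show that

$$D_k+\|p_k\|^2\le D_0+(K+1)\zeta\le17\Gamma^2/K^2$$

for every $w_k$ that is computed. This proves the first bound in (3.4).

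It also gives $\|p_k\|\le5\Gamma/K$. As $\alpha_N=0$, we get $\|v_k-w\|\le5N\Gamma/K$ for $k\le N$. Hence

$$\|v_k-\lambda^*\|\le6\Gamma,\qquad\kappa(v_k)\ge\frac\delta2-\frac{5\delta\chi N}{K}.$$

So every run with $20\chi N\le K$ is completed, including the run with $N=0$. If the first completed run has $N<K$, the preceding run had length at most $2N+1$ and was abandoned. Then $20\chi(2N+1)>K$. In either case, $K\le(1+40\chi)(N+4)$.

*Step 2: the last displacement.* We claim that a completed run satisfies

$$\|p_{N+1}\|^2\le\frac{60D_0}{(N+4)^2}+\frac32(N+1)\zeta.\tag{3.9}$$

For $N=0$ this follows from (3.7). Let $N\ge1$ and $c_0:=1$. For $1\le k\le N$, define

$$u_k:=t_{N-k},\qquad c_k:=\frac{u_k}{u_k-1}\,c_{k-1},\qquad h_k:=c_k-c_{k-1}=\frac{c_k}{u_k}.$$

For $0<k<N$ we have $\alpha_k=(u_{k+1}-1)/u_k$, and (3.8) yields

$$h_{k+1}\alpha_k=h_k,\qquad c_{k+1}\alpha_k^2=c_k-2h_k.\tag{3.10}$$

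Put $e_k:=D_k-D_{N+1}$ and $a_k:=w_k-w_{N+1}$. Taking $\mu=w_{N+1}$ in (3.6) gives

$$e_{k+1}\le\|a_k+\alpha_kp_k\|^2-\|a_k+p_{k+1}\|^2+\zeta .$$

Multiply this by $h_{k+1}$ and add $c_k$ times (3.7). For $0\le k<N$, the result is

$$c_{k+1}e_{k+1}-c_ke_k\le c_{k+1}\big(\alpha_k^2\|p_k\|^2-\|p_{k+1}\|^2+\zeta\big)+2h_{k+1}\langle a_k,\alpha_kp_k-p_{k+1}\rangle .$$

By (3.10) and $a_k=a_{k+1}-p_{k+1}$, this reads $W_{k+1}\le W_k+c_{k+1}\zeta$, where $W_0:=e_0$ and

$$W_k:=c_ke_k+(c_k-2h_k)\|p_k\|^2+2h_k\langle a_k,p_k\rangle\qquad(1\le k\le N).$$

Thus $W_N\le D_0+Nc_N\zeta$.

On the other hand, $c_N=3h_N$, $c_{N-1}=2h_N$ and $a_N=-p_{N+1}$. Inequality (3.7) at $k=N$ gives $e_N\ge\|p_{N+1}\|^2-\zeta$. Therefore

$$W_N=h_N\big(3e_N+\|p_N\|^2-2\langle p_{N+1},p_N\rangle\big)\ge c_{N-1}\|p_{N+1}\|^2-c_N\zeta .$$

We conclude that $\|p_{N+1}\|^2\le D_0/c_{N-1}+\frac32(N+1)\zeta$.

To bound $1/c_{N-1}=\prod_{i=1}^{N-1}(1-1/t_i)$, put $Z_N:=(t_N-1)^2\prod_{i=1}^{N-1}(1-1/t_i)$. Then $Z_1=7$, and (3.8) gives $Z_{i+1}/Z_i=(1-(t_{i+1}-1)^{-2})^{-1}$. Hence

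$$Z_N=6\prod_{i=1}^N\Big(1-\frac1{(t_i-1)^2}\Big)^{-1}\le6\prod_{i=5}^\infty\frac{i^2}{(i-2)(i+2)}=15 .$$

So $1/c_{N-1}\le60/(N+4)^2$, which proves (3.9).

By (3.1) and (3.2), the right side of (3.9) is at most $962\,\Gamma^2/(K^2(N+4)^2)$. This gives the second bound in (3.4). □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 1.1 and (3.1) hold, and put*

$$\varepsilon_K:=\frac{256\,T\ell^2\,\Gamma(1+40\chi)}{\delta K^2}.$$

*Algorithm 1.1 uses at most $6K$ computations of the $s+1$ smallest eigenpairs of a slack matrix, and at most $4K$ steps (1.4). All its primal matrices have rank at most $s$. Its output satisfies $\hat Y\succeq0$, $-A^\top\hat\lambda\in\partial f(\hat x)$ and*

$$\|A\hat x+\mathcal B\hat Y-b\|\le\varepsilon_K,\qquad|F(\hat x,\hat Y)-F^*|\le(\|\lambda^*\|+7\Gamma)\,\varepsilon_K,$$

$$S(\hat\lambda)\succeq-\frac{\Gamma\varepsilon_K}{T}\,I,\qquad|\langle S(\hat\lambda),\hat Y\rangle|\le\Gamma\varepsilon_K .$$

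*Proof.* Each pass of Phase I uses at most three eigenpair computations and one step. In Phase II there are at most $K+1$ runs, and their lengths sum to at most $2K-1$. So Phase II uses at most $3K$ of each operation. Every matrix in $\mathcal Y(v)$ has rank at most $s$.

Note that $\varepsilon_K=32\Gamma(1+40\chi)/(\beta K^2)$ and $\zeta/(2\beta)\le\Gamma\varepsilon_K$. Since $v_N=w_N$, the vector $p:=\hat\lambda-w_N$ equals $\beta(A\hat x+\mathcal B\hat Y-b)$. Lemma 3.2 thus gives the bound on the constraint violation. The inclusion is part of Lemma 2.3.

Let $G:=\mathcal L(\hat x,\hat Y,\lambda^*)-F^*$. It is nonnegative because $d(\lambda^*)=F^*$. By (2.3), (3.5) and (2.1),

$$2\beta\,(\mathcal L(\hat x,\hat Y,\hat\lambda)-F^*)\le\|p\|^2+\zeta .$$

Therefore

$$2\beta G\le\|p\|^2+\zeta+2\langle\lambda^*-\hat\lambda,p\rangle\le2\langle\lambda^*-w_N,p\rangle+\zeta\le12\Gamma\|p\|+\zeta,$$

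and hence

$$0\le G\le7\Gamma\varepsilon_K.\tag{3.11}$$

The objective bound follows from $F(\hat x,\hat Y)-F^*=G-\langle\lambda^*,p\rangle/\beta$.

Finally, (2.1) and (3.4) give $T\nu(S(\hat\lambda))\le17\Gamma^2/(\beta K^2)\le\Gamma\varepsilon_K$. This bounds $S(\hat\lambda)$ and $\langle S(\hat\lambda),\hat Y\rangle$ from below. Taking $Y'=0$ in (1.4) gives $\langle S(\hat\lambda),\hat Y\rangle\le\zeta/(2\beta)\le\Gamma\varepsilon_K$. □

No primal average is formed. In particular, $\hat x$ solves a single $x$-subproblem and keeps any structure that $f$ induces. In robust principal component analysis, for example, $\hat x$ is a soft-thresholding output and the low-rank component has rank at most $s$.

The method needs no more access to $f$ than (1.3) does.

**Proposition 3.1.** *Let $\zeta=(K+4)^{-5}$, $\Gamma^2=\|\lambda_0-\lambda^*\|^2+1$ and $K\ge128\chi^2$. Each step (1.4) in Algorithm 1.1 can be computed with $O(s^4\log(csK))$ minimizations of $\mathcal L_\rho$ in $x$. Here $c\ge2$ depends only on $T,\ell,\delta,\Gamma$ and $\|S^*\|_2$.*

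*Proof.* The function $\varphi(Y):=\min_x\mathcal L_\rho(x,Y,\lambda)$ is finite and convex. Let $\lambda^+(Y)$ be the multiplier update at a minimizing $x$. Using the same $x$ at $Y'$ gives

$$\varphi(Y')\le\varphi(Y)+\langle S(\lambda^+(Y)),Y'-Y\rangle+\frac\rho2\|\mathcal B(Y'-Y)\|^2.\tag{3.12}$$

Hence $\nabla\varphi(Y)=S(\lambda^+(Y))$, and one $x$-subproblem supplies both the value and the gradient.

Put $\tau=\zeta/(2\rho)$ and $L=4\rho\ell^2T^2$. Suppose that $Y,Y'\in\mathcal Y(v)$ violate the last line of (1.4). Since $\|\mathcal B(Y'-Y)\|\le2\ell T$, (3.12) shows that moving the fraction $\min\{1,\tau/L\}$ of the way from $Y$ to $Y'$ lowers $\varphi$ by more than

$$\epsilon:=\min\{\tau/2,\ \tau^2/(2L)\}.$$

So every $\epsilon$-minimizer of $\varphi$ on $\mathcal Y(v)$ gives a valid step. Validity can be tested by an $s\times s$ eigenvalue computation.

The set $\mathcal Y(v)$ has dimension at most $s(s+1)/2$. Within its span, it lies in the ball of radius $T$ about $0$ and contains the ball of radius $T/(2s)$ about $TP_v/(2s)$.

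If $x$ is a minimizer at $Y=0$, then

$$\lambda^+(0)-\lambda^*=\lambda-\lambda^*-\rho\mathcal BY^*+\rho A(x-x^*).$$

Monotonicity of $\partial f$ gives $\langle\lambda^+(0)-\lambda^*,A(x-x^*)\rangle\le0$. With Lemmas 3.1 and 3.2, it follows that $\|\lambda^+(0)-\lambda^*\|\le6\Gamma+\rho\ell T$. Since $\beta\le\rho\le\beta(K+1)/2$, convexity and (3.12) give $|\varphi-\varphi(0)|=O(K)$ on $\mathcal Y(v)$. Also $1/\epsilon=O(K^{13})$. Both constants depend only on the listed quantities, and Lemma 2.4 completes the proof. □

For fixed $s$, accuracy $\varepsilon$ thus costs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ $x$-subproblems, compared with $O(\varepsilon^{-1})$ in [4, 5].

**Remark 3.1.** The order $O(1/K^2)$ does not require knowledge of $\delta$ or $T$. For each $i\ge1$ with $K_i:=\lfloor K/(2i^2)\rfloor\ge1$, run Algorithm 1.1 with horizon $K_i$, $\delta=2^{-i}$, $T=2^i$ and $\zeta=0$. Then $\sum_iK_i\le K$. Discard any attempt that meets $q=0$ or ends Phase I with $j=0$. Writing $r=A\hat x+\mathcal B\hat Y-b$, keep the output that minimizes the computable quantity

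$$R:=\max\{\|r\|,\ |\langle\hat\lambda,r\rangle|,\ \nu(S(\hat\lambda)),\ |\langle S(\hat\lambda),\hat Y\rangle|\}.$$

Theorem 3.1 applies to one fixed $i$ for all large $K$, and the corresponding $\hat\lambda$ stays bounded by Lemma 3.2. So the selected output has $R=O(1/K^2)$. Every output satisfies $F(\hat x,\hat Y)=\psi(\hat\lambda)+\langle S(\hat\lambda),\hat Y\rangle-\langle\hat\lambda,r\rangle$. By (2.2) and the KKT conditions,

$$-\|\lambda^*\|R\le F(\hat x,\hat Y)-F^*\le(2+\operatorname{tr}Y^*)R .$$

The last result of this section concerns the iterates. It does not require strong convexity of the second block, a property that neither norm has. The argument is the usual one for error bounds under complementarity; compare [24, 9].

**Theorem 3.2.** *Let Assumption 1.1 hold and let $\zeta\le(K+4)^{-5}$. Suppose that $f$ is strongly convex or the block $x$ is absent. Suppose also that $\mathcal B$ is injective on $\{Y\in\mathbb S:S^*Y=0\}$. Then, as $K\to\infty$,*

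$$\|(\hat x,\hat Y)-(x^*,Y^*)\|=O(1/K).$$

*Proof.* Take $\Gamma^2=\|\lambda_0-\lambda^*\|^2+1$. Let $\iota$ be the modulus of $f$, let $Q$ project onto $\ker S^*$, and let $\delta_*$ be the smallest positive eigenvalue of $S^*$. Then

$$\begin{aligned}G&=f(\hat x)-f(x^*)+\langle\lambda^*,A(\hat x-x^*)\rangle+\langle S^*,\hat Y\rangle\\&\ge\frac\iota2\|\hat x-x^*\|^2+\delta_*\langle I-Q,\hat Y\rangle .\end{aligned}$$

Since $0\preceq\hat Y\preceq TI$,

$$\|\hat Y-Q\hat YQ\|^2\le2\langle I-Q,\hat Y^2\rangle\le2T\langle I-Q,\hat Y\rangle .$$

By (3.11), both $\hat x-x^*$ and $\hat Y-Q\hat YQ$ are $O(1/K)$. Hence so is

$$\mathcal B(Q\hat YQ-Y^*)=(A\hat x+\mathcal B\hat Y-b)-A(\hat x-x^*)-\mathcal B(\hat Y-Q\hat YQ).$$

Injectivity gives $Q\hat YQ-Y^*=O(1/K)$. □

## 4. Lower Complexity Bounds

The lower bounds hold already when the block $x$ is absent. For a subspace $V\subseteq\mathbb R^n$, let $\mathbb S(V)$ be the set of matrices in $\mathbb S$ with range in $V$.

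**Definition 4.1.** A *spectral span method* starts from $V_0=\{0\}$. In query $k=0,1,\dots$, it chooses

$$\xi_k\in\operatorname{span}\{b\}+\mathcal B\,\mathbb S(V_k),\qquad M_k\in S(\xi_k)+\mathbb S(V_k).$$

The space $V_{k+1}$ is spanned by $V_k$, $M_kV_k$ and $s+1$ orthonormal eigenvectors for the $s+1$ smallest eigenvalues of $M_k$. After $K$ queries, the method outputs a positive semidefinite $Y\in\mathbb S(V_K)$.

This class allows truncated projections, conditional gradient steps, matrix–vector products and arbitrary optimization over the subspace found so far. It does not allow random starting vectors. Algorithm 1.1 with $\lambda_0=0$ belongs to it and makes at most $6K$ queries.

**Theorem 4.1.** *Let $s,K\ge1$, $\delta=\frac12$, $T=6$, $\ell=2$ and $\omega=2/\sqrt s$, so that $\chi=4\Gamma/\sqrt s$. In each case below, there is an instance of (1.2) that satisfies Assumption 1.1 with these constants and $\|\lambda^*\|\le\Gamma$, and on which the output $Y$ of every spectral span method with $K$ queries obeys the stated bounds.*

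*(i) Let $0<\Gamma\le9(K+1)$. Then $\|\mathcal BY-b\|\ge\Gamma/(9(K+1)^2)$. If $\operatorname{rank}Y\le s$, then also*

$$\|\mathcal BY-b\|\ge\frac{\Gamma\,(1+\chi/36)}{18(K+1)^2}.$$

*(ii) Let $\Gamma=\sqrt{8sK}$, so that $K=\chi^2/128$. If $\operatorname{rank}Y\le s$, then $\|\mathcal BY-b\|\ge\|b\|/\sqrt2>0$.*

*Proof.* (i) We combine a chain of constraints, as in classical lower bounds (see [25]), with decoy variables. Put $N=K+1$, $a=\Gamma/(9N)\le1$ and $J=(s+1)K$. Let $\mathbb S$ have one block indexed by $0,\dots,N$, and $2J$ scalar blocks $z_1,\dots,z_J,z_1',\dots,z_J'$. Write $\eta_i=Y_{0i}$ for $1\le i<N$, and $\eta_N=Y_{0N}/\sqrt N$. The instance is

$$\begin{aligned}\min\quad&2\sum_{i=1}^NY_{ii}+\sum_{j=1}^J(z_j+z_j')\\ \text{s.t.}\quad&Y_{00}=1,\qquad\eta_1=\frac a{\sqrt N},\qquad\eta_i-\eta_{i-1}=0\quad(2\le i\le N),\\&\frac1{\sqrt s}\Big(Y_{NN}+\sum_{j=1}^Jz_j\Big)=\frac{a^2}{\sqrt s},\qquad z_j=0\quad(1\le j\le J),\qquad Y\succeq0.\end{aligned}$$

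We call the $N$ constraints on $\eta$ the chain rows, and the constraint containing $Y_{NN}$ the sum row.

We first check the constants. For $Y\succeq0$,

$$\|\mathcal BY\|^2\le2\|Y\|^2+(\operatorname{tr}Y)^2/s.\tag{4.1}$$

Applied to projectors of ranks $1$ and $s+1$, this justifies the values of $\ell$ and $\omega$.

Let $y^*=(a/\sqrt N,\dots,a/\sqrt N,a)\in\mathbb R^N$. The matrix $Y^*=(1,y^*)(1,y^*)^\top\oplus0$ is feasible and has trace at most $3$. Give the constraint $Y_{00}=1$ the multiplier $2\|y^*\|^2$. Give the $i$th chain row the multiplier $-4a(2N-i)/\sqrt N$, and all other rows the multiplier $0$. Then

$$S^*=2\begin{pmatrix}\|y^*\|^2&-y^{*\top}\\-y^*&I\end{pmatrix}\oplus I_{2J},\qquad\|\lambda^*\|^2\le16a^4+64a^2N^2\le\Gamma^2 .$$

The kernel of $S^*$ is the range of $Y^*$, and all other eigenvalues are at least $1$. So this is a KKT point with $\kappa(\lambda^*)\ge s/(s+1)\ge\frac12$.

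We claim that, for $k\le K$, the space $V_k$ lies in the span of the coordinate vectors $\mathbf e_0,\dots,\mathbf e_k$ and at most $(s+1)k$ scalar coordinates. This holds for $k=0$. Assume it for some $k<K$. Then $\xi_k$ vanishes on the chain rows $i\ge k+2$, and on the rows $z_j=0$ whose coordinates have not yet appeared. Let $t\sqrt s$ be the entry of $\xi_k$ in the sum row. The matrix $M_k$ has the following eigenvectors:

- $\mathbf e_i$ with eigenvalue $2$, for $k+2\le i<N$;
- $\mathbf e_N$ with eigenvalue $2+t$;
- at least $s+1$ unused coordinates $z_j'$ with eigenvalue $1$;
- at least $s+1$ unused coordinates $z_j$ with eigenvalue $1+t$.

Its $s+1$ smallest eigenvalues are therefore strictly below both $2$ and $2+t$. The returned eigenvectors are thus orthogonal to $\mathbf e_{k+2},\dots,\mathbf e_N$. Each lies in one block, so they add at most $s+1$ scalar coordinates. The space $M_kV_k$ is also orthogonal to $\mathbf e_{k+2},\dots,\mathbf e_N$ and adds no scalar coordinate. This proves the claim.

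Hence the output has $Y_{0N}=Y_{NN}=0$. Its $N$ chain residuals sum to $-a/\sqrt N$, so their norm is at least $a/N=\Gamma/(9N^2)$.

If $\operatorname{rank}Y\le s$, at most $s$ of the $z_j$ are nonzero. With $z=\sum_jz_j$, the sum row and the rows $z_j=0$ then contribute at least

$$\frac{(z-a^2)^2+z^2}{s}\ge\frac{a^4}{2s}$$

to the squared residual. Therefore

$$\|\mathcal BY-b\|\ge\Big(\frac{a^2}{N^2}+\frac{a^4}{2s}\Big)^{1/2}\ge\frac12\Big(\frac aN+\frac{a^2}{\sqrt s}\Big)=\frac{\Gamma(1+\chi/36)}{18N^2}.$$

(ii) Again let $J=(s+1)K$, and take $Y=\operatorname{diag}(z_0,\dots,z_J)\succeq0$. Minimize $-\sum_{j\ge1}z_j$ subject to

$$\frac1{\sqrt s}\sum_{j=0}^Jz_j=\frac1{\sqrt s},\qquad z_j=0\quad(1\le j\le J).$$

Inequality (4.1) still holds. The solution is $Y^*=\operatorname{diag}(1,0,\dots,0)$. The multiplier $\lambda^*=(0,2,\dots,2)$ gives $S^*=\operatorname{diag}(0,1,\dots,1)$ and $\|\lambda^*\|^2=4J\le\Gamma^2$.

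Suppose that coordinate $0$ has not appeared before query $k<K$. At least $s+1$ other coordinates have not appeared either. Their entries in $M_k$ are smaller by $1$ than the entry of coordinate $0$, so coordinate $0$ is not returned. By induction, the output has $z_0=0$. If its rank is at most $s$, then with $z=\sum_jz_j$,

$$\|\mathcal BY-b\|^2\ge\frac{(z-1)^2+z^2}{s}\ge\frac1{2s}=\frac{\|b\|^2}2 .\qquad\square$$

Rescaling $C$, $\mathcal B$ and $b$ gives all values of $\delta$, $T$ and $\ell$, with $\omega=\ell/\sqrt s$. Consider the instances with these constants and $\|\lambda^*\|\le\Gamma$, in all dimensions. Let $K$ exceed a sufficiently large absolute multiple of $1+\chi^2+\ell\Gamma/\delta$. By Theorems 3.1 and 4.1, the best worst-case constraint violation of a spectral span method with $K$ queries and an output of rank at most $s$ is

$$\Theta\!\left(\frac{T\ell^2\,\Gamma(1+\chi)}{\delta K^2}\right).\tag{4.2}$$

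**Remark 4.1.** The factor $1+\chi$ in (4.2) is the price of low rank. Let $(x_{(i)},Y_{(i)})$ and $\rho_i=\beta(i+1)/2$ be the primal points and penalties in the last cycle of Phase I. From the start of that cycle to the end of Phase I, the multiplier changes by

$$\sum_i\rho_i\,(Ax_{(i)}+\mathcal BY_{(i)}-b)+\mathcal BE,$$

where $E\succeq0$ collects the projectors from part (a). By Lemma 3.1, this vector has norm at most $2\Gamma$, and $\bar\rho:=\sum_i\rho_i\ge\beta K^2/16$. So the averaged pair

$$\bar\rho^{-1}\Big(\sum_i\rho_ix_{(i)},\ E+\sum_i\rho_iY_{(i)}\Big)$$

has violation at most $256T\ell^2\Gamma/(\delta K^2)$, though its rank is not controlled. This matches the first bound in Theorem 4.1(i).

## 5. Conclusions

For problem (1.2) with an optimal dual slack of nullity at most $s$, the nonergodic rate improves from $O(1/K)$ to $O(1/K^2)$. This holds from any starting multiplier, after an initial phase of order $\chi^2$, and all matrix iterates have rank at most $s$. Among spectral span methods, (4.2) is the exact order of the constraint violation in the stated range, and low rank costs precisely the factor $1+\chi$.

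The analysis assumes exact extreme eigenpairs and exact $x$-subproblems, and each step solves a joint problem in $x$ and an $s\times s$ matrix. The numerical constants have not been optimized, and we report no experiments. It remains open whether one alternating sweep per iteration suffices, and whether the lower bounds extend beyond span methods.
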